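# A necessary and sufficient condition for consistent estimation of dynamic and multi-layer block models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-graph stochastic block model, $T$ layers share a partition of $N$ nodes into $K$ classes, and each layer has its own unknown connection matrix. Han, Xu and Airoldi showed that the partition can be estimated consistently for fixed $N$ and $T\to\infty$ if the connection probabilities stay away from $0$ and $1$, the rows of the matrices stay separated, and the classes are sufficiently large. We replace these three hypotheses by a sharp condition. Let $\kappa_t\ge0$ and $\delta_t\ge0$ be lower bounds on the distance from $\{0,1\}$ and on the row separation in layer $t$. We show that a consistent estimator exists if every class has at least three nodes and
$$\sum_t\delta_t^2\max(\kappa_t,\delta_t)^{\,2-2^{2-K}}=\infty .$$
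When $\kappa_t$ and $\delta_t$ lie below fixed numerical constants, both requirements are also necessary. We further determine the minimax error probability for every $N$ and $T$, up to constants in the exponent, when the classes have comparable sizes. A tuning-free version of the estimator is consistent under the original hypotheses on the matrices with three nodes per class.

## 1 Introduction

A small group that is observed many times, or through many kinds of relation, gives a multi-graph with few nodes and many layers. The multi-graph stochastic block model (SBM) of Holland et al. (1983) describes such data by one partition of the nodes and one connection matrix per layer. Every layer brings new nuisance parameters, so estimating the partition is an incidental parameter problem in the sense of Neyman and Scott (1948).

The basic result for this regime is Theorem 2 of Han, Xu and Airoldi (2015). It concerns the profile maximum-likelihood estimate (MLE), and assumes a positive floor on the probabilities and a positive separation between rows, both uniform over layers. It gives consistency once the smallest class exceeds a size that depends on these two constants. For two classes, the sufficient sizes tabulated there range from $42$ to $330$ nodes in total.

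In this paper we find out what is actually needed. We construct an estimator from pairwise comparisons of partitions (Section 4.1). We prove that it is consistent with three nodes per class, with no floor and with vanishing separation, as long as one series diverges. We also prove that no estimator is consistent if the series converges, or if classes of two nodes are allowed (Section 4.2). The same arguments give matching finite-sample bounds for every number of nodes (Section 4.3).

Our main contribution is the series criterion, whose exponent depends on the number of classes. For fixed $N$ and separation $\delta$, the number of layers needed is of order $\delta^{-2}$ when there is a floor. Without a floor it is of order $\delta^{-3}$ for two classes, $\delta^{-7/2}$ for three, and $\delta^{-(4-2^{2-K})}$ for $K$.

## 2 Related work

Most theory after Han et al. (2015) lets $N$ grow. Paul and Chen (2016) studied likelihood estimators and minimax rates. Avrachenkov et al. (2020) obtained sharp thresholds in terms of a Rényi divergence for homogeneous models, which have one within-class and one between-class law. Chen et al. (2022) found optimal rates for assortative layers whose memberships may vary. These rates do not reflect the cost of an arbitrary unknown matrix in each of a very large number of layers.

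General matrices were treated by Lei et al. (2020) with least squares, and by Bhattacharyya and Chatterjee (2020) and Lei and Lin (2023) with sums of squared adjacency matrices. For layers of common density $p$, the guarantees of Lei et al. (2020) and Lei and Lin (2023) require $Np\sqrt T$ to exceed a logarithmic factor. Lei, Zhang and Zhu (2023) showed that $NpT\to\infty$ is the information-theoretic threshold for approximate recovery in a two-class model with two specified matrices. They assume $N\to\infty$ and $p\gg N^{-2}$.

The new exponent appears when probabilities may fall below $N^{-2}$ and may have different orders in different blocks and layers. This is exactly what removing the floor permits when $N$ is fixed. We know of no earlier necessary and sufficient condition in this setting. Our results do not subsume the spectral guarantees above, which hold for polynomial-time methods and need separation only on average over the layers.

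Several of our tools are classical. Comparing two binary responses through their disagreements goes back to McNemar (1947). Multiplying independent contrasts to avoid a variance bias is the idea behind the diagonal deletion of Lei and Lin (2023). Building an estimator from pairwise tests follows Le Cam (1973) and Birgé (2006). Products and mixtures of mean-one variables are reviewed by Ramdas et al. (2023), and random-sign priors by Ingster and Suslina (2003). The new ingredients are the weights (4) and the matching mixture of $K$ layer types in Lemma 4.

## 3 Multi-graph stochastic block model

Let $K\ge2$ be known. Let $\mathcal Z_m$ be the set of partitions of $N\ge Km$ nodes into $K$ classes, each with at least $m$ nodes. We write a partition as a vector of labels, and equality of partitions ignores the names of the labels. Given $c\in\mathcal Z_m$ and symmetric matrices $P^t\in[0,1]^{K\times K}$, we observe independent variables
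$$G^t_{ij}=G^t_{ji}\sim\mathrm{Bern}(P^t_{c_ic_j}),\qquad i<j,\quad t=1,\dots,T.$$

We measure the matrices as Han et al. (2015) do. Put $\sigma(x)=x\log x+(1-x)\log(1-x)$ and
$$J(x,y)=\sigma(x)+\sigma(y)-2\sigma\Big(\frac{x+y}2\Big).$$
The *floor* and the *separation* of a matrix $P$ are
$$\kappa(P)=\min_{k,l}\min(P_{kl},1-P_{kl}),\qquad \delta(P)=\min_{k\ne l}\max_g J(P_{kg},P_{lg}).$$
Their theorem assumes $\inf_t\kappa(P^t)>0$ and $\inf_t\delta(P^t)>0$.

An *envelope* is a sequence of pairs $(\kappa_t,\delta_t)\in[0,\frac12]\times[0,2\log2]$. The array $(P^t)$ is *admissible* if $\kappa(P^t)\ge\kappa_t$ and $\delta(P^t)\ge\delta_t$ for all $t$. Throughout,
$$\rho_t=\max(\kappa_t,\delta_t),\qquad L=K-1,\qquad \alpha=2-2^{2-K},$$
and the index $t$ is omitted when only one layer is involved.

An estimator is *consistent on $\mathcal Z_m$* if its probability of error tends to $0$ for every $c\in\mathcal Z_m$ and every admissible array. The impossibility results, and only those, assume
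$$\kappa_t\le 1/8,\qquad\delta_t\le1/100\qquad\text{for all }t.\tag{1}$$

The information in a layer will turn out to be measured by
$$\psi(\kappa,\delta)=N\delta\,\min(1,N^2\delta)\,\min(1,N^2\rho)^{\alpha},\qquad \Psi_T=\sum_{t\le T}\psi(\kappa_t,\delta_t).\tag{2}$$
Finally, $\beta$ denotes any upper bound on $N/m$. Note that $K\le\beta$.

## 4 Optimal estimation for the multi-graph stochastic block model

### 4.1 Estimation by pairwise comparison

Let $m\ge3$ and $q=\lfloor m/3\rfloor$. For distinct $y,z\in\mathcal Z_m$, we construct a measure of the evidence for $y$ against $z$. All choices below follow a fixed rule that does not look at the data.

**Contrasts.** Let $n_{kj}$ be the number of nodes in class $k$ of $y$ and class $j$ of $z$. Choose $j$ and $k\neq l$ to maximize $\min(n_{kj},n_{lj})$, and put
$$D=D(y,z)=\min(q,n_{kj},n_{lj}).$$
We have $D\ge1$, since otherwise $z$ would refine $y$ and hence equal it. Select

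- $D$ *test pairs* $(i,i')$ with $y_i=k$, $y_{i'}=l$ and $z_i=z_{i'}$;
- $q$ *reference pairs* $(i,i')$ with $y_i=k$ and $y_{i'}=l$;
- $q$ *anchors* in each class of $y$.

All these nodes are taken distinct, which is possible because $3q\le m$. A pair $(i,i')$ and an anchor $u$ in class $g$ give a *contrast* $G^t_{iu}-G^t_{i'u}$, which we assign to *column* $g$. Each column has $Dq$ test contrasts and $q^2$ reference contrasts. No edge variable is used twice, so the contrasts are independent.

**Batches.** Consider a layer with $\delta>0$, and put
$$h=\min(q^2,\lceil1/\delta\rceil),\qquad h'=\min(h,Dq),\qquad \nu=\max(1,\lfloor Dq/h\rfloor).$$
Then $\nu h\le q^2$ and $Dq/2\le\nu h'\le Dq$. Form $\nu$ disjoint batches, each holding $h$ reference contrasts and $h'$ test contrasts from every column.

**Scores.** Within a batch, let $S_g$ and $S_g'$ be the sums of the reference and test contrasts of column $g$. Let $a_g$ and $a_g'$ count their nonzero terms, and let $A_g=a_g+a_g'$. With $\operatorname{sgn}0=0$ and $0/0=0$, define
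$$\xi_g=\operatorname{sgn}(S_g)\operatorname{sgn}(S_g')\,\frac{\sqrt{a_ga_g'}}{A_g}\in\Big[-\frac12,\frac12\Big].\tag{3}$$

**Weights.** Divide the columns into $L$ *groups*: the pair $\{k,l\}$, and the remaining $K-2$ singletons. A group is *active* if one of its columns has $A_g\ge2$. Let $W$ be the number of active groups. With $\bar\delta=\min(1,h\delta)$ and $\bar\rho=\min(1,h\rho)$, set
$$w_s=\bar\delta\,\bar\rho^{\,1-2^{s-L}}\quad(0\le s\le L),\qquad \phi=w_W\sum_{g=1}^K\xi_g .\tag{4}$$

**The estimator.** Let $\eta_0=10^{-7}$ and $\lambda=\eta_0/(56K^2)$. Let $e^t_{y,z}$ be the product of $1+\lambda\phi$ over the batches of layer $t$, with $e^t_{y,z}=1$ if $\delta_t=0$. Put
$$\Lambda_{y,z}=\prod_{t\le T}e^t_{y,z}.$$
The estimate $\hat c_T$ is the partition $y\in\mathcal Z_m$ for which $\Lambda_{y,z}>\Lambda_{z,y}$ for all $z\ne y$. At most one partition has this property. If none does, we return an arbitrary one.

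### 4.2 Consistency with a fixed number of nodes

**Theorem 1.** *Fix $K\ge2$, $m$, $N\ge Km$ and an envelope.*

*(a) Suppose that $m\ge3$ and*
$$\sum_{t=1}^\infty\delta_t^2\,\max(\kappa_t,\delta_t)^{\,2-2^{2-K}}=\infty.\tag{5}$$
*Then for every $c\in\mathcal Z_m$ and every admissible array, almost surely $\hat c_T=c$ for all large $T$.*

*(b) If $m\ge3$, (1) holds and the series in (5) converges, then no estimator is consistent on $\mathcal Z_m$.*

*(c) If $m=2$ and (1) holds, then no estimator is consistent on $\mathcal Z_m$, whether or not the series converges.*

The difficulty is that the signal may lie in a sparse block while other blocks and layers are dense and supply mostly noise. With few nodes, a dense block looks sparse with probability bounded away from zero, so we cannot simply standardize each block by its density. The weights (4) solve the recursion
$$w_s^2=\bar\delta\,\bar\rho\,w_{s+1}\quad(0\le s<L),\qquad w_L=\bar\delta .\tag{6}$$
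This makes the variance produced by $s$ active groups no larger, in order, than the mean gained when the informative group becomes active as well. Each step takes a square root, which is the source of the term $2^{2-K}$.

Four lemmas make this precise. For rows $k\ne l$ of a matrix $P$, write
$$d_g=P_{kg}-P_{lg},\qquad r_g=P_{kg}(1-P_{lg})+P_{lg}(1-P_{kg}).$$
If $y$ is the true partition, a contrast in column $g$ has mean $d_g$ and is nonzero with probability $r_g\ge|d_g|$.

**Lemma 1.** *If $\kappa(P)\ge\kappa$ and $\delta(P)\ge\delta>0$, then some column $*$ satisfies $d_*^2/r_*\ge\delta/2$, $r_*\ge\rho/2$, and $r_g\le4r_*$ for every $g$ in the group of $*$.*

**Lemma 2.** *Let $1\le h'\le h$. Compute $\xi$ and $A$ as in (3) from $h+h'$ i.i.d. variables in $\{-1,0,1\}$ that have mean $d$ and are nonzero with probability $r$. Put $f=hh'/\{(h+h')(h+h'-1)\}$. Then*
$$E(\xi^2\mid A)\le f,\qquad E\xi\ge\eta_0\,f\min(1,hr)\min(1,hd^2/r).$$

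Lemma 1 locates the signal, and Lemma 2 measures what one score extracts from it. Together with (6), they control the evidence from a layer.

**Lemma 3.** *If layer $t$ is generated by $z$ and any matrix, then $E\,e^t_{y,z}=1$. If it is generated by $y$ and a matrix with floor at least $\kappa_t$ and separation at least $\delta_t$, then*
$$E\,[1/e^t_{y,z}]\le\exp\{-\eta_1D(y,z)\,\psi(\kappa_t,\delta_t)\},$$
*where $\eta_1>0$ depends only on $\beta$.*

The last lemma shows that no procedure can extract more. Call $z$ a *swap* of $c$ if it is obtained by exchanging the labels of one node of class 1 and one node of class 2.

**Lemma 4.** *Let $\kappa\le1/8$ and $\delta\le1/100$. There is a prior on matrices with floor at least $\kappa$ and separation at least $\delta$ that has the following property. If $M_c$ denotes the law of a layer with labels $c$ and a matrix drawn from the prior, then for every $c$ and every swap $z$ of $c$,*
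$$\mathrm{KL}(M_z\,\|\,M_c)\le C_1\psi(\kappa,\delta),$$
*where $C_1$ depends only on $K$. If class 1 has exactly two nodes, there is such a prior with $M_z=M_c$.*

Appendix A proves the four lemmas and Theorem 1.

*Remark 1.* The change of estimator cannot be avoided. For every large $m$, there is a model with $c\in\mathcal Z_m$ and constant positive floor and separation in which the profile MLE is inconsistent (Appendix D).

*Remark 2.* Lemma 3 can be applied conditionally on the earlier layers. Theorem 1(a) therefore remains true when $P^t$ depends on $G^1,\dots,G^{t-1}$, provided that it respects the envelope.

### 4.3 Minimax error for any number of nodes

Let $R_T$ be the infimum over estimators of the largest probability of error, over $c\in\mathcal Z_m$ and admissible arrays.

**Theorem 2.** *Let $m\ge3$ and $Km\le N\le\beta m$. There are constants $\eta,C>0$, depending only on $\beta$, such that for every $T$ and every envelope satisfying (1),*
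$$\eta\min\{1,\,Ne^{-C\Psi_T}\}\;\le\;R_T\;\le\;2Ne^{-\eta\Psi_T}.$$
*The estimator $\hat c_T$ attains the upper bound, for which (1) is not needed.*

Thus exact recovery has its threshold at $\Psi_T\asymp\log N$, whatever the relation between $N$, $T$ and the densities. The upper bound uses the factor $D(y,z)$ in Lemma 3 to pay for the number of competing partitions. The lower bound applies Lemma 4 to all swaps of one partition. Details are in Appendix B.

#### 4.3.1 Estimation without an envelope

The estimator $\hat c_T$ uses the envelope, whereas the profile MLE has no such input. Averaging removes this dependence. Write $\Lambda^{\kappa',\delta'}_{y,z}$ for the evidence computed from the constant envelope $(\kappa',\delta')$, and set
$$\tilde\Lambda_{y,z}=\sum_{j\ge1}\frac1{j(j+1)^2}\sum_{\kappa'\in\{0,2^{-1},\dots,2^{-j}\}}\Lambda^{\kappa',2^{-j}}_{y,z}.$$
Define $\tilde c_T$ from $\tilde\Lambda$ as $\hat c_T$ was defined from $\Lambda$. It depends only on the data, $K$ and $m$, and one may always take $m=3$.

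**Theorem 3.** *Let $m\ge3$, $N\le\beta m$ and $c\in\mathcal Z_m$. Put $\kappa=\min_{t\le T}\kappa(P^t)$ and $\delta=\min_{t\le T}\delta(P^t)$. If $\delta>0$, then*
$$\Pr(\tilde c_T\ne c)\le2N\,\{\log_2(8/\delta)\}^{3/2}\exp\{-\eta'\,T\psi(\kappa,\delta)\},$$
*where $\eta'>0$ depends only on $\beta$. In particular, if $N$ is fixed, every class has at least three nodes and $\inf_t\delta(P^t)>0$, then almost surely $\tilde c_T=c$ for all large $T$.*

The last assertion reaches the conclusion of Theorem 2 of Han et al. (2015) with no floor, and with three in place of the sufficiently large class size. The proof is in Appendix C.

## 5 Illustration

The values in this section follow from the theorems and involve no simulation.

Han et al. (2015) report that the profile MLE fails for two classes of eight nodes, with probability $0.51$ within classes and $0.49$ between them. By Theorem 3, the error of $\tilde c_T$ decays exponentially in $T$ in this example, and it still does with two classes of three nodes.

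Next, fix $N$ and let $\delta_t=t^{-a}/100$. By Theorem 1, consistent estimation is possible exactly when $a$ is at most the value in Table 1.

**Table 1.** Fastest decay of the separation that permits consistency.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| Constant positive floor | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| No floor | $1/3$ | $2/7$ | $4/15$ | $8/31$ |

For a constant envelope and classes of comparable size, Theorem 2 puts the threshold at $T\psi\asymp\log N$. Table 2 lists the four forms taken by $\psi$.

**Table 2.** Information per layer.

| Range | $\psi(\kappa,\delta)$ |
|---|---|
| $\delta\ge N^{-2}$ | $N\delta$ |
| $\delta\le N^{-2}\le\kappa$ | $N^3\delta^2$ |
| $\delta\le\kappa\le N^{-2}$ | $N^3\delta^2(N^2\kappa)^{2-2^{2-K}}$ |
| $\kappa\le\delta\le N^{-2}$ | $N^{-1}(N^2\delta)^{4-2^{2-K}}$ |

The first row has the order found for homogeneous models by Avrachenkov et al. (2020). The other rows show the cost of not knowing the matrices.

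## 6 Discussion

We have characterized consistent estimation in the multi-graph SBM with a fixed number of nodes, in terms of the same floor and separation that appear in the original sufficient condition. The smallest permissible class size is three, and the requirement on the matrices is the divergence of (5).

Several questions remain. Our estimators, like the exact profile MLE, search over all partitions, and their constants were chosen to shorten the proofs rather than for practical use. Theorem 2 does not identify the leading constant in the exponent, and its constants deteriorate as $N/m$ grows. Theorem 3 adapts to the weakest layer, but not to an arbitrary unknown envelope. It would also be useful to know how much of the cost in Table 2 disappears when the matrices vary smoothly over time.

## Appendix A. Proof of Theorem 1

We first prove the lemmas. For Bernoulli laws we use the bound $\mathrm{KL}(x\|y)\le(x-y)^2/\{y(1-y)\}$.

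**Proof of Lemma 1.** Fix a column and let $\bar p=(P_{kg}+P_{lg})/2$. Since $|d_g|/2\le\min(\bar p,1-\bar p)$,
$$2\bar p(1-\bar p)\le r_g=2\bar p(1-\bar p)+d_g^2/2\le4\bar p(1-\bar p).$$
Hence $r_g\ge\kappa$, and
$$J(P_{kg},P_{lg})=\mathrm{KL}(P_{kg}\|\bar p)+\mathrm{KL}(P_{lg}\|\bar p)\le\frac{d_g^2}{2\bar p(1-\bar p)}\le\frac{2d_g^2}{r_g}.$$
Let $*$ maximize $d_g^2/r_g$. Then $r_*\ge d_*^2/r_*\ge\delta/2$, which gives the first two claims.

The third claim needs proof only when $*\in\{k,l\}$, say $*=k$. By the symmetry of $P$, we have $r_k-r_l=(d_k+d_l)(1-2P_{kl})$, so $r_l\le2r_k+|d_l|$. If $r_l>4r_k$, then $|d_l|>r_l/2$, and therefore
$$d_l^2/r_l>r_l/4>r_k\ge d_k^2/r_k.$$
This contradicts the choice of $*$. ∎

**Proof of Lemma 2.** The case $r=0$ is trivial. Changing all signs leaves $\xi$ unchanged, so we may assume $\theta=d/r\in[0,1]$. Put $n=h+h'$. Given $A$, the nonzero positions form a uniformly random subset of size $A$. Thus
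$$E(aa'\mid A)=fA(A-1).\tag{7}$$
Since $\xi^2\le aa'/A^2$, the first claim follows.

Next let $S$ be a sum of $a\ge1$ independent signs with mean $\theta$. We show that
$$E\operatorname{sgn}S\ge\min(1,\theta\sqrt a)/140.\tag{8}$$
This is clear for $\theta=1$. Otherwise $\Pr(S=s)=\{(1+\theta)/(1-\theta)\}^s\Pr(S=-s)$, which gives
$$E\operatorname{sgn}S=E\tanh(|S|\operatorname{artanh}\theta)\ge E\tanh(\theta|S|).$$
We have $ES^2\ge\max(a,a^2\theta^2)$ and $E(S-a\theta)^4\le4a+3a(a-1)\le4a^2$. Minkowski's inequality then gives $ES^4\le(1+\sqrt2)^4(ES^2)^2\le34(ES^2)^2$. By the Paley–Zygmund inequality, $\Pr(|S|\ge\sqrt a/2)\ge(3/4)^2/34\ge1/61$. Finally $\tanh(x/2)\ge0.46\min(1,x)$ for $x\ge0$, and (8) follows.

Given the nonzero positions, the signs are i.i.d. with mean $\theta$. Apply (8) to both sums in (3), and use $\min(1,\theta\sqrt a)\ge\sqrt a\min(A^{-1/2},\theta)$ and its analogue for $a'$. For $A\ge2$, (7) gives
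$$E(\xi\mid A)\ge\frac{\min(1/A,\theta^2)}{140^2}\cdot\frac{E(aa'\mid A)}{A}\ge\frac{f\min(1,\theta^2A)}{2\cdot140^2}.$$
For $A\le1$ we have $\xi=0$.

It remains to average over $A\sim\mathrm{Bin}(n,r)$. We claim that
$$\Pr\{A\ge\max(2,nr/4)\}\ge\min(1,nr)^2/13 .$$
If $nr\ge8$, Chebyshev's inequality gives $\Pr(A\ge nr/2)\ge1/2$, which suffices. If $nr<8$, it suffices that two disjoint sets of $\lfloor n/2\rfloor\ge n/3$ positions each contain a nonzero term. This has probability at least $(1-e^{-nr/3})^2\ge\min(1,nr)^2/13$. Consequently
$$E\xi\ge\frac{f\min(1,nr)^2\min\{1,\theta^2\max(1,nr)\}}{104\cdot140^2}=\frac{f\min(1,nr)\min(1,nd^2/r)}{104\cdot140^2}.$$
As $n\ge h$ and $104\cdot140^2<10^7$, the second claim follows. ∎

**Proof of Lemma 3.** We may assume $\delta>0$. Under $z$, every test contrast is a difference of two i.i.d. variables. Changing the signs of all test contrasts therefore preserves the joint law of the contrasts, and it sends $\phi$ to $-\phi$. So $E\phi=0$, and independence of the batches gives $E\,e^t_{y,z}=1$.

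Now let the layer be generated by $y$, and consider one batch. The columns are independent, and the contrasts within each column are i.i.d. Let $W_g$ count the active groups other than the group of $g$. If $\xi_g\ne0$, the group of $g$ is active. Hence, by Lemma 2,
$$E(w_W\xi_g)=E\xi_g\cdot Ew_{W_g+1}\ge0 .$$
Take the column $*$ of Lemma 1, and put $\bar r=\min(1,hr_*)\ge\bar\rho/2$. Keeping only this column and using Lemma 2 again,
$$E\phi\ge\tfrac12\eta_0f\,\bar\delta\,\bar r\,Ew_{W_*+1}.\tag{9}$$

By Markov's inequality and Lemma 1, the group of $*$ is active with probability at most $\min\{1,(h+h')5r_*/2\}\le5\bar r$. This event is independent of $W_*$, and $W_*\le L-1$. Using (6) and $w_s\le\bar\delta$, we obtain
$$Ew_W^2\le Ew_{W_*}^2+5\bar r\,Ew_{W_*+1}^2\le(\bar\delta\bar\rho+5\bar r\bar\delta)\,Ew_{W_*+1}\le7\bar\delta\,\bar r\,Ew_{W_*+1}.$$
Conditioning on $A_1,\dots,A_K$, the Cauchy–Schwarz inequality and Lemma 2 give $E\phi^2\le K^2fEw_W^2$. Comparison with (9) yields
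$$E\phi^2\le(14K^2/\eta_0)\,E\phi .$$
Also $w_s$ is nondecreasing in $s$, $\bar\rho w_1=\bar\delta\bar\rho^{\alpha}$ and $f\ge h'/(4h)$. So (9) implies
$$E\phi\ge\frac{\eta_0}{16}\,\frac{h'}h\,\bar\delta^2\bar\rho^{\alpha}.$$

We have $|\lambda\phi|\le1/2$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. By the choice of $\lambda$,
$$E(1+\lambda\phi)^{-1}\le1-\lambda E\phi/2\le\exp(-\lambda E\phi/2).$$
Multiply over the $\nu$ batches. We have $\nu h'\ge Dq/2$, and $h\delta\le1+\delta\le3$ gives $\bar\delta/h\ge\delta/3$. Therefore
$$E[1/e^t_{y,z}]\le\exp\Big(-\frac{\lambda\eta_0}{192}\,Dq\,\delta\,\bar\delta\,\bar\rho^{\alpha}\Big).$$
Finally, $\bar\delta=\min(1,q^2\delta)$ and $\bar\rho=\min(1,q^2\rho)$, because either $h=q^2$ or all four quantities equal $1$. Since $q\ge m/5\ge N/(5\beta)$ and $K\le\beta$, the lemma follows. ∎

**Proof of Lemma 4.** If $\delta=0$, take all entries equal to $1/2$. Assume $\delta>0$. In this proof $C$ denotes absolute constants.

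*Step 1: the prior.* Put
$$p_0=\max(2\kappa,24\delta),\qquad p_1=\max(p_0,N^{-2}),\qquad \tau=p_0/p_1=\min(1,N^2p_0).$$
Then $p_0\le p_1\le1/4$. Let $V_1,\dots,V_K$ be the classes. For distinct $g,g'\ge3$, set $P_{gg}=3/4$ and $P_{gg'}=1/4$. The remaining node pairs form $L$ regions, each with a marked subset:

- $\mathcal E_1$ consists of the pairs inside $V_1\cup V_2$, and $B_1$ of the pairs inside $V_1$.
- For $2\le j\le L$, $\mathcal E_j$ consists of the pairs between $V_1\cup V_2$ and $V_{j+1}$, and $B_j$ of the pairs between $V_1$ and $V_{j+1}$.

For $s\in\{0,\dots,L\}$, put $s^+=\min(s+1,L)$. A matrix of *type* $s$ is built in two stages. First give probability $p_1$ to the regions $\mathcal E_j$ with $j\le s$, and $p_0$ to the other regions. Then, on $B_{s^+}$, replace the current value $p$ by $p\pm\Delta$, where $\Delta=\sqrt{6\delta p}\le p/2$ and one fair coin chooses the sign. The prior chooses type $s$ with probability
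$$\pi_s=Z^{-1}\tau^{(2^s-1)(2-\alpha)},$$
where $Z\ge1$ is the normalizing constant. Since $2^L(2-\alpha)=2$,
$$\tau^2\pi_s^2/\pi_{s+1}\le\tau^\alpha\quad(s<L),\qquad\pi_L\le\tau^\alpha.\tag{10}$$

All entries lie in $[\kappa,1-\kappa]$. From $\sigma''(x)\ge1/x$ we get $J(x,y)\ge(x-y)^2/\{4\max(x,y)\}$. So rows 1 and 2 are separated by at least $\Delta^2/(6p)=\delta$. A row $g\ge3$ has entry $3/4$ in column $g$, where every other row has entry at most $3/8$. This gives separation at least $3/64>\delta$. The prior therefore has the required support.

*Step 2: the case $N^2\delta\ge1$.* A swap leaves the regions unchanged. Fix a type, and let $B$ and $B'$ be the perturbed sets under $c$ and $z$. They have a common size $n\le N^2/2$, and $|B\setminus B'|=|B'\setminus B|\le N$.

The divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(p\pm\Delta)$, in either order, is at most $\Delta^2/\{(p/2)(5/8)\}\le20\delta$. Joint convexity of the divergence gives $\mathrm{KL}(M_z\|M_c)\le40N\delta$. This is the claim when $N^2\delta\ge1$. In Steps 3 to 5 we assume $N^2\delta<1$.

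*Step 3: a single type.* Let $Q_s$ be the law of type $s$ before perturbation. It is the same under $c$ and $z$. With respect to $Q_s$, the law of type $s$ under $c$ has density $\ell_c=\ell(X)$, where $X$ is the number of edges in $B$ and
$$\ell(x)=\frac12\sum_{\pm}\Big(1\pm\frac\Delta p\Big)^x\Big(1\mp\frac\Delta{1-p}\Big)^{n-x}.$$
Define $\ell_z$ from $B'$ in the same way. The summand with the upper signs increases in the real variable $x$, and the other summand decreases. At $x=np$ they equal $\exp\{-n\,\mathrm{KL}(p\|p\pm\Delta)\}\ge e^{-10}$. Hence
$$\ell(x)\ge e^{-10}/2\quad\text{for all }x.\tag{11}$$

For a pair $v$ in the perturbed region, let $Y_v=(G_v-p)/\sqrt{p(1-p)}$. Put $\epsilon^2=\Delta^2/\{p(1-p)\}\le8\delta$. Then
$$\ell_c=\frac12\sum_\pm\prod_{v\in B}(1\pm\epsilon Y_v)=\sum_{F\subseteq B,\ |F|\text{ even}}\epsilon^{|F|}\prod_{v\in F}Y_v,$$
and the products $\prod_{v\in F}Y_v$ are orthonormal under $Q_s$. An even subset of $B$ that is not contained in $B'$ contains an element of $B\setminus B'$ and at least one further element. Together with the symmetric statement, this gives
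$$E_{Q_s}(\ell_c-\ell_z)^2\le2Nn\,\epsilon^4(1+\epsilon^2)^n\le CN^3\delta^2.\tag{12}$$

*Step 4: consecutive types.* Define
$$\Gamma_s=E_{Q_s}\Big[\frac{Q_s}{Q_{s^+}}(\ell_c-\ell_z)^2\Big],$$
where $\ell_c$ and $\ell_z$ are the densities for type $s$. By (12), $\Gamma_L\le CN^3\delta^2$. We claim that
$$\Gamma_s\le C\tau^2N^3\delta^2\qquad(s<L).\tag{13}$$
If $\tau=1$, this is (12) again. Otherwise $p_1=N^{-2}$ and $p=p_0=\tau/N^2$. Let $U$ be the number of edges in $\mathcal E_{s+1}$. The laws $Q_s$ and $Q_{s+1}$ differ only on this region, so
$$Q_s/Q_{s+1}\le\tau^U(1-N^{-2})^{-N^2/2}\le2\tau^U.$$

On $\{U=0\}$ we have $\ell_c=\ell_z$. By (12), the event $\{U\ge2\}$ contributes at most $C\tau^2N^3\delta^2$ to $\Gamma_s$.

On $\{U=1\}$, the densities differ only if the edge lies in $B\triangle B'$. This has $Q_s$-probability at most $2Np=2\tau/N$. Put $u=\Delta/(1-p)$, so that $nu\le1$. By the mean value theorem, the difference is then
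$$|\ell(1)-\ell(0)|=\frac{\Delta\{(1+u)^{n-1}-(1-u)^{n-1}\}}{2p(1-p)}\le\frac{\Delta\,nu\,e^{nu}}{p(1-p)}\le CN^2\delta .$$
So this event contributes at most $2\tau\,(2\tau/N)\,CN^4\delta^2$, which proves (13).

*Step 5: the mixture.* By (11), $M_c\ge\frac12e^{-10}\pi_{s^+}Q_{s^+}$ for every $s$. Bound the divergence by the chi-square divergence, and apply the Cauchy–Schwarz inequality over the $K$ types:
$$\mathrm{KL}(M_z\|M_c)\le\sum_G\frac{\{M_z(G)-M_c(G)\}^2}{M_c(G)}\le2e^{10}K\sum_{s=0}^L\frac{\pi_s^2}{\pi_{s^+}}\Gamma_s\le CK^2N^3\delta^2\tau^\alpha .$$
The last step uses (10) and Step 4. Since $\tau\le24\min(1,N^2\rho)$, this is the required bound.

*Step 6: a class of two nodes.* Use type $0$ alone. The perturbed set is then a single pair, so averaging over the sign restores $\mathrm{Bern}(p_0)$. Thus $M_c=M_z=Q_0$. ∎

We will also use the Bretagnolle–Huber inequality: the two error probabilities of any test between laws $\mu$ and $\mu'$ sum to at least $\frac12\exp\{-\mathrm{KL}(\mu'\|\mu)\}$ (Tsybakov, 2009, Chapter 2).

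**Proof of Theorem 1.** For $0\le x\le2$ we have $x/2\le\min(1,N^2x)\le N^2x$. For fixed $N$, condition (5) is therefore equivalent to $\Psi_T\to\infty$.

(a) Fix $z\ne c$. By Lemma 3, $\Lambda_{z,c}$ is a nonnegative martingale in $T$, and $e^{\eta_1\Psi_T}/\Lambda_{c,z}$ is a nonnegative supermartingale. Both are almost surely bounded. Hence $\Lambda_{c,z}\to\infty$, and $\Lambda_{c,z}>\Lambda_{z,c}$ for all large $T$. There are finitely many $z$, so eventually $\hat c_T=c$.

(b) Fix $c\in\mathcal Z_m$ and a swap $z$. Draw the matrices $P^t$ independently from the priors of Lemma 4, so that every array drawn is admissible. The two marginal laws of the first $T$ layers are product measures, with divergence at most $C_1\Psi_\infty<\infty$. For any estimator and any $T$, the two prior-averaged error probabilities therefore sum to at least $\frac12e^{-C_1\Psi_\infty}$. For a consistent estimator, both would tend to $0$ by dominated convergence.

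(c) Take $c\in\mathcal Z_2$ with exactly two nodes in class 1. A swap separates these two nodes, so it is a different element of $\mathcal Z_2$. The last part of Lemma 4 makes the two marginal laws equal, and the argument for (b) applies. ∎

## Appendix B. Proof of Theorem 2

*Upper bound.* Put $\gamma=5\beta^2$. We first show that
$$\#\{z\in\mathcal Z_m:D(c,z)=D\}\le N^{\gamma D}.\tag{14}$$

Suppose that $D<\min(q,m/K)$. Match each class of $z$ with a class of $c$ that has the largest intersection with it. Every unmatched intersection has at most $D$ nodes. A class of $c$ that is never matched would thus have at most $KD<m$ nodes, so the matching is a bijection. Hence $z$ arises from $c$ by relabeling at most $K^2D$ nodes. This leaves at most $(NK)^{K^2D}\le N^{\gamma D}$ possibilities.

Otherwise $D\ge m/(5K)$, so $N\le\gamma D$. The total number of partitions is then at most $K^N\le N^{\gamma D}$. This proves (14).

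For $z\ne c$, Markov's inequality, the Cauchy–Schwarz inequality and Lemma 3 give
$$\Pr(\Lambda_{c,z}\le\Lambda_{z,c})\le E\sqrt{\Lambda_{z,c}/\Lambda_{c,z}}\le\{E\Lambda_{z,c}\cdot E(1/\Lambda_{c,z})\}^{1/2}\le e^{-\eta_1D(c,z)\Psi_T/2}.\tag{15}$$
Let $x=N^\gamma e^{-\eta_1\Psi_T/2}$. By (14) and (15),
$$\Pr(\hat c_T\ne c)\le\min\Big(1,\sum_{D\ge1}x^D\Big)\le\min(1,2x)\le(2x)^{1/\gamma}\le2Ne^{-\eta_1\Psi_T/(2\gamma)}.\tag{16}$$

*Lower bound.* Fix $c\in\mathcal Z_m$, and draw the matrices independently from the priors of Lemma 4. The law of the data under any swap has divergence at most $C_1\Psi_T$ from the law under $c$. The risk $R_T$ is at least any Bayes error under these priors, so the Bretagnolle–Huber inequality gives $R_T\ge\frac14e^{-C_1\Psi_T}$.

If $C_1\Psi_T>\log m$, then $N\le\beta e^{C_1\Psi_T}$, and it follows that
$$R_T\ge\frac N{4\beta}e^{-2C_1\Psi_T}.$$

If $C_1\Psi_T\le\log m$, we use Fano's inequality in the following form (Tsybakov, 2009, Chapter 2). If each of $n\ge2$ laws has divergence at most $I$ from a common law, then any rule for identifying them has average error at least $1-(I+\log2)/\log n$. There are at least $m^2$ swaps, and they are distinct partitions because $m\ge3$. Thus
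$$R_T\ge1-\frac{\log m+\log2}{2\log m}\ge\frac16 .$$
The two cases together give the lower bound. ∎

## Appendix C. Proof of Theorem 3

The weights in $\tilde\Lambda$ sum to $\sum_j1/\{j(j+1)\}=1$. So $E\tilde\Lambda_{z,c}=1$ under $c$, by Lemma 3.

Let $j\ge1$ be the smallest integer with $\delta'=2^{-j}\le\delta$. Let $\kappa'$ be the largest element of $\{0,2^{-1},\dots,2^{-j}\}$ that is at most $\kappa$. Then $\delta'\ge\delta/4$ and $\max(\kappa',\delta')\ge\max(\kappa,\delta)/4$. It follows that $\psi(\kappa',\delta')\ge\psi(\kappa,\delta)/256$ and $j+1\le\log_2(8/\delta)$.

The first $T$ matrices respect the envelope $(\kappa',\delta')$. Keeping only the corresponding term of $\tilde\Lambda_{c,z}$, Lemma 3 gives
$$E(1/\tilde\Lambda_{c,z})\le(j+1)^3\exp\{-\eta_1D(c,z)\,T\psi(\kappa,\delta)/256\}.$$
Now (15) and (16) hold with $T\psi(\kappa,\delta)/256$ in place of $\Psi_T$, and with an extra factor $(j+1)^{3/2}$. This is the stated bound. If $\inf_t\delta(P^t)>0$, the bound is summable in $T$, and the Borel–Cantelli lemma gives the last assertion. ∎

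## Appendix D. Inconsistency of the profile MLE with 2 classes

The profile log-likelihood of a layer is the sum over blocks of $n\sigma(o/n)$, where a block has $n$ node pairs and $o$ edges. Let $N=4m$. Let $c$ have class sizes $(m,3m)$, and let $z$ have class sizes $(2m,2m)$.

First let every entry of $P$ equal $p$. For fixed $m$ and $p\to0$, a block has expected contribution $p\,n^2\sigma(1/n)+O(p^2)$, and
$$0\le n^2\sigma(1/n)+n\log n+n\le1.$$
Let $H(\cdot)$ be the entropy of the proportions of node pairs in the three blocks. The expected profile log-likelihood of $z$ then exceeds that of $c$ by at least
$$p\Big[\binom N2\{H(z)-H(c)\}-3\Big]+O(p^2).$$
As $m\to\infty$, the proportions tend to $(\frac14,\frac12,\frac14)$ for $z$ and to $(\frac1{16},\frac6{16},\frac9{16})$ for $c$. The first entropy is above $1$ and the second is below $0.9$. So the excess is positive for every large $m$ and all sufficiently small $p>0$.

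By continuity, the excess remains positive after a small increase in $P_{11}$, which makes the separation positive. Use this matrix in every layer, with true partition $c$. By the strong law of large numbers, the profile MLE almost surely differs from $c$ for all large $T$. ∎

## References

Avrachenkov, K., Dreveton, M. and Leskelä, L. (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

Bhattacharyya, S. and Chatterjee, S. (2020). General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 42, 273–325.

Chen, S., Liu, S. and Ma, Z. (2022). Global and individualized community detection in inhomogeneous multilayer networks. *Annals of Statistics* 50, 2664–2693.

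Han, Q., Xu, K. S. and Airoldi, E. M. (2015). Consistent estimation of dynamic and multi-layer block models. *Proceedings of the 32nd International Conference on Machine Learning*, 1511–1520. arXiv:1410.8597.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5, 109–137.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1, 38–53.

Lei, J., Chen, K. and Lynch, B. (2020). Consistent community detection in multi-layer network data. *Biometrika* 107, 61–73.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* 118, 2433–2445.

Lei, J., Zhang, A. R. and Zhu, Z. (2023). Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

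McNemar, Q. (1947). Note on the sampling error of the difference between correlated proportions or percentages. *Psychometrika* 12, 153–157.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Paul, S. and Chen, Y. (2016). Consistent community detection in multi-relational data through restricted multi-layer stochastic blockmodel. *Electronic Journal of Statistics* 10, 3807–3870.

Ramdas, A., Grünwald, P., Vovk, V. and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science* 38, 576–601.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
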